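# An Exact Efficiency Bound below the Loss Optimal Model in Normal Multivariate Linear Regression with Nested Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study normal multivariate regression with a fixed number $k$ of explanatory variables, a convergent design and $p\to\infty$ responses, where $p/n\to c_0<\infty$ and the true parameters are extended by one response at a time. For $c_0<1$, a generalized $C_p$ ($GC_p$) criterion is known to match the Mahalanobis loss of the best candidate model. We determine how much smaller the loss of an arbitrary estimator can be. Let $d_1,\dots,d_k\in[0,\infty]$ be the limiting eigenvalues of the noncentrality matrix per observation. For $c_0>0$, no estimator has asymptotic loss per response below $\sum_l d_l/(1+c_0+d_l)$, except on a null set of small perturbations of the dependence among the responses. For $0<c_0\le1$, an explicit estimator attains this bound, in loss and in mean, at every parameter sequence. For $c_0=0$ and for $c_0>1$, no estimator does. For $c_0>0$ and a nonzero signal, the loss of the best candidate model exceeds the bound by a factor of at most $k+1+1/c_0$, and this factor occurs. Even with oracle weights, model averaging and Efron–Morris shrinkage exceed it by a factor that can be arbitrarily close to $1+1/c_0$.

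**Key words:** Efficiency bound, Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency, Shrinkage estimation.

## 1. Introduction

Consider an $n\times p$ response matrix $Y$ and a non-stochastic $n\times k$ design matrix $X$ of rank $k$, related by

$$Y\sim N_{n\times p}(X\Theta_p,\ \Sigma_p\otimes I_n).\tag{1}$$

The $k\times p$ matrix $\Theta_p$ and the positive definite matrix $\Sigma_p$ are unknown. An estimator $\hat\Theta$ is assessed by the loss

$$\mathcal L(\hat\Theta)=\operatorname{tr}\{X(\hat\Theta-\Theta_p)\Sigma_p^{-1}(\hat\Theta-\Theta_p)'X'\}.\tag{2}$$

A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$. We write $k_j$ for its size, $P_j$ for the projection onto the corresponding columns of $X$, and $\mathcal L(j)$ for the loss of the fit $P_jY$. Throughout, $k$ is fixed and

$$n\to\infty,\qquad p=p_n\to\infty,\qquad p/n\to c_0\in[0,\infty).\tag{3}$$

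A selection criterion is called loss or mean efficient when its loss or risk is asymptotically that of the best candidate model (Shibata, 1981; Shao, 1997). Yanagihara (2020) constructed a $GC_p$ criterion with both properties for $c_0<1$. His parameters are *nested*: each new response appends a column to $\Theta_p$, and a row and a column to $\Sigma_p$. He found that the best model need not be the true one when $c_0>0$ and some nonzero row of $\Theta_p$ has bounded Mahalanobis norm. Imori (2023) gave conditions for efficiency of $GC_p$ in a different high-dimensional setting.

In these results the benchmark is the best candidate model. We ask how far below it one can go in the nested framework when all estimators are allowed. The answer is easiest to see for $k=1$ and $0<c_0<1$. If the noncentrality per observation tends to $d$, the limiting losses per response are

$$\min\Big(\frac d{c_0},1\Big)\ \text{ for the best model},\qquad \frac d{c_0+d}\ \text{ for the best multiple of least squares}.$$

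We show that the exact bound is $d/(1+c_0+d)$. Theorem 1 proves the lower bound for every estimator, outside a null set of parameters. Theorems 2 and 3 give estimators that attain it at every nested sequence when $0<c_0\le1$, with no condition on the growth of the signal. Theorem 4 shows that this range of $c_0$ is exact. Corollary 1 gives the largest possible improvement over an efficient criterion.

The closest work on estimation concerns Stein-type shrinkage. Matrix shrinkage is due to Efron and Morris (1972), and Konno (1991) treated an unknown covariance. Mori and Suzuki (2018) combined generalized ridge estimation with model selection. For a mean vector, Chételat and Wells (2012) improved on the sample mean when $p>n$, and Bodnar *et al.* (2019) found the asymptotically optimal linear shrinkage toward a given target. Our estimator is an Efron–Morris rule whose target is computed from the same data.

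The target imputes all coefficients from those of a few responses, by means of the residual regression. This idea is old. It is related to covariance adjustment (Rao, 1967), and it gives the factor-model estimator of expected returns (see Sarisoy *et al.*, 2024). Envelope models (Cook *et al.*, 2010) also gain efficiency from a link between mean and covariance. In these works the link is a modelling assumption. Here an approximate link follows from nesting alone, through a monotonicity property noted in Yanagihara (2020, Lemma A.1). We also use the step-down parametrization of Roy (1958), and Le Cam's (1953) idea of confining superefficiency to a null set by a Bayes argument.

Section 2 defines the bound and the benchmarks. Section 3 states the results, and Section 4 evaluates them in an example. All proofs are in the Appendix.

## 2. Formulation of the Efficiency Bound

We use two assumptions.

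**A1.** The parameters are nested: $\Theta_p$ consists of the first $p$ columns of $\Theta_{p+1}$, and $\Sigma_p$ is the leading block of $\Sigma_{p+1}$. The sequence $(\Theta_p,\Sigma_p)_{p\ge1}$ does not depend on $n$.

**A2.** $R_n=X'X/n$ converges to a positive definite matrix $R_0$.

The true model $j_*$ is the set of rows of $\Theta_p$ that are nonzero for some $p$, and $k_*$ is its size. An *estimator* is a sequence, indexed by $n$, of measurable and possibly randomized functions of $Y$. We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_{(q)}$ for the first $q$ columns of $A$.

Let $y_i$ be the $i$th column of $Y$. Regressing each response on its predecessors shows that (1) and A1 are equivalent to

$$y_i/\sigma_i=\sum_{l<i}\beta_{il}y_l+X\eta_i+e_i\qquad(i=1,2,\dots).\tag{4}$$

Here the $e_i$ are independent $N_n(0,I_n)$ vectors, and $\sigma_i>0$, $\beta_{il}\in\mathbb R$ and $\eta_i\in\mathbb R^k$ are unrestricted. Let $B_p$ be the upper triangular matrix with diagonal entries $1/\sigma_i$ and $(l,i)$ entry $-\beta_{il}$. Then $\Sigma_p^{-1}=B_pB_p'$ and $\Theta_pB_p=(\eta_1,\dots,\eta_p)$. Hence

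$$\Phi_p:=\Theta_p\Sigma_p^{-1}\Theta_p'=\sum_{i\le p}\eta_i\eta_i'$$

is nondecreasing in $p$. We say that the signal is *bounded* if $\sup_p\operatorname{tr}\Phi_p<\infty$. With $\lambda_1\le\dots\le\lambda_k$ denoting ordered eigenvalues, define

$$d_l=\lim_{p\to\infty}\lambda_l(R_0^{1/2}\Phi_pR_0^{1/2})\in[0,\infty],\qquad \psi(t)=\sum_{l=1}^k\frac{d_l}{t+d_l}\quad(t>0).\tag{5}$$

A term with $d_l=\infty$ is read as 1.

Let $\delta_j=\operatorname{tr}\{\Phi_pX'(I_n-P_j)X\}/n$ and $\hat\Theta_\omega=(X'X)^{-1}X'Y$. The following lemma records two benchmarks (see Appendix A.2).

**Lemma 1.** *Assume A1, A2 and $0<c_0<\infty$. Each $\delta_j$ has a limit $\delta_{j,0}\in[0,\infty]$, and in probability*

$$\frac1p\min_{j\subseteq\omega}\mathcal L(j)\to\psi_{\rm sel}:=\min_{j\subseteq\omega}\Big(\frac{\delta_{j,0}}{c_0}+k_j\Big),\qquad \frac1p\min_{A\in\mathbb R^{k\times k}}\mathcal L(A\hat\Theta_\omega)\to\psi(c_0).$$

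The first limit is the loss per response of any loss efficient criterion. In the second, $A$ may depend on both the data and the true parameters. It therefore covers selection, model averaging, ridge regression with penalties common to the responses, reduced-rank regression, and Efron–Morris shrinkage.

**Definition 1.** *An estimator attains the bound in loss at a nested sequence if*

$$P\{\mathcal L(\hat\Theta)/p>\psi(1+c_0)+\varepsilon\}\to0\quad\text{for every }\varepsilon>0.$$

*It attains the bound in mean if $\limsup E[\mathcal L(\hat\Theta)]/p\le\psi(1+c_0)$.*

## 3. Main Results

### 3.1. A Lower Bound for All Estimators

An estimator that guesses one parameter sequence has zero loss there, so a lower bound must allow exceptions. Fix any nested sequence, with coefficients $\beta^0_{il}$ in (4). Keep its $\sigma_i$ and $\eta_i$, and put

$$\beta_{il}=\beta_{il}^0+s_{il}g_{il}.\tag{6}$$

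The $g_{il}$ are independent $N(0,1)$ variables, and the constants $s_{il}\ge0$ satisfy

$$\lim_{i\to\infty}i\,s_{il}^2=\infty\quad\text{for each fixed }l.\tag{7}$$

For example, $s_{il}=\varepsilon2^{-l}i^{-1/3}$ is allowed for any $\varepsilon>0$. The perturbation leaves $j_*$, $\Phi_p$ and the law of $YB_p$ unchanged. It therefore does not affect $\psi$, $\psi_{\rm sel}$, or the performance of any $GC_p$ criterion.

**Theorem 1.** *Assume A1, A2 and $p/\log n\to\infty$, the last condition being automatic when $c_0>0$. Let $\hat\Theta$ be any estimator; it may depend on $(\sigma_i,\eta_i,\beta_{il}^0,s_{il})$. Under (6) and (7), for almost every $(g_{il})$ the resulting parameter sequence satisfies*

$$P\{\mathcal L(\hat\Theta)/p<\psi(1+c_0)-\varepsilon\}\to0\quad\text{for every }\varepsilon>0,$$

*and hence $\liminf E[\mathcal L(\hat\Theta)]/p\ge\psi(1+c_0)$.*

The proof is in Appendix A.3.

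### 3.2. An Estimator Attaining the Bound

Put

$$Z=(X'X)^{-1/2}X'Y,\qquad M=(X'X)^{1/2}\Theta_p,\qquad W=Y'(I_n-P_\omega)Y.$$

We identify $\hat\Theta$ with $\hat M=(X'X)^{1/2}\hat\Theta$, so that $\mathcal L(\hat M)=\operatorname{tr}\{(\hat M-M)\Sigma_p^{-1}(\hat M-M)'\}$.

Let $J\subset\{1,\dots,p\}$ be a set of responses. We write $Z_J$ and $M_J$ for the columns in $J$, $W_{JJ}$ and $\Sigma_{JJ}$ for the principal blocks, and $W_{J\cdot}$ for the rows of $W$ in $J$. Define

$$F=ZW^{-1}Z',\qquad F_J=Z_JW_{JJ}^{-1}Z_J',\qquad T_J=Z_JW_{JJ}^{-1}W_{J\cdot},$$

$$a=\frac n{n+p},\qquad b=\frac p{n+p},\qquad \hat\Omega_J=(n-p)(F-F_J)-bpF_J.$$

The matrix $T_J$ imputes all columns of $Z$ from those in $J$. If

$$\hat\Omega_J\succeq\tfrac p4(I_k+F_J),\tag{8}$$

we set

$$\hat M_J=Z-p\,\hat\Omega_J^{-1}(Z-aT_J),\qquad \hat\rho_J=k-p\operatorname{tr}\hat\Omega_J^{-1}.\tag{9}$$

Otherwise we set $\hat M_J=Z$ and $\hat\rho_J=k$. Given a nonempty, nonrandom family $\mathcal F$ of subsets of size $q$, let $\hat J$ minimize $\hat\rho_J$ over $\mathcal F$, with ties broken at random.

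The population counterparts are

$$\Lambda=M\Sigma_p^{-1}M',\qquad \Lambda_J=M_J\Sigma_{JJ}^{-1}M_J',$$

$$\Omega_J=pI_k+\Lambda-a\Lambda_J,\qquad \rho_J=k-p\operatorname{tr}\Omega_J^{-1}.$$

The next result is uniform in the parameters and needs neither A1 nor A2 (see Appendix A.4).

**Theorem 2.** *Let $\nu=\min(p,n-p)$. Suppose that $p\to\infty$, $n-p\ge\sqrt n$, $k\le q=o(p)$ and $\log|\mathcal F|=o(\nu)$. Then*

$$\sup_{\Theta_p,\Sigma_p}E\Big|\frac1p\mathcal L(\hat M_{\hat J})-\min_{J\in\mathcal F}\rho_J\Big|\to0.$$

We have $p\rho_J\le p\operatorname{tr}\{\Lambda(pI_k+\Lambda)^{-1}\}$, and the right side is the minimum of $E[\mathcal L(AZ)]$ over nonrandom $A$. Thus, even without nesting, the risk of $\hat M_{\hat J}$ is at most $\min_jE[\mathcal L(j)]+o(p)$ uniformly.

When $c_0=1$, the matrix $W$ may be singular, and we average over several truncations. Put

$$h=\max(|n-p|,\lceil\sqrt n\,\rceil),\qquad t=\lfloor\tfrac12\log_2(n/h)\rfloor,\qquad m_s=n-2^sh\quad(1\le s\le t),$$

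and let $J_s=\{1,\dots,m_s\}$. Apply the rule (8)–(9), with $J=\{1,\dots,q\}$, to the first $m_s$ responses only, so that $m_s$ replaces $p$. Write the result as $Z_{J_s}-U_s$, and define

$$\bar M=Z-\frac1t\sum_{s=1}^tU_sW_{J_sJ_s}^{-1}W_{J_s\cdot}.\tag{10}$$

**Theorem 3.** *Assume A1 and A2, and let $q\to\infty$ with $q=o(p)$. The following hold at every nested sequence.*

1. *If $0<c_0<1$ and $\mathcal F$ is any family of $q$-subsets that contains $\{1,\dots,q\}$, then $E|\mathcal L(\hat M_{\hat J})/p-\psi(1+c_0)|\to0$.*
2. *If $c_0=1$, then $E[\{\mathcal L(\bar M)/p-\psi(2)\}_+]\to0$.*

*In both cases the estimator attains the bound in loss and in mean.*

The proof is in Appendix A.5. In part 1 the family may consist of $\{1,\dots,q\}$ alone, which requires no search. It may also consist of all $q$-subsets. In that case the estimator, like $GC_p$, does not use the order of the responses.

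Informally, the bound arises as follows. For $k=1$ and $0<d_1=d<\infty$, the three estimators $Z$, $T_J$ and $0$ have asymptotically orthogonal errors, with losses per response $1$, $d$ and $d/c_0$. Their best combination has loss $(1+1/d+c_0/d)^{-1}=d/(1+c_0+d)$.

### 3.3. The Exact Range of Attainability

The next theorem treats the remaining values of $c_0$ (see Appendix A.6).

**Theorem 4.** *Assume A1 and A2.*

1. *Let $0<c_0<\infty$ and $J=\{1,\dots,q\}$, where $q\to\infty$ and $q=o(p)$. The estimator $Z-(I_k+aF_J)^{-1}(Z-aT_J)$ attains the bound in loss at every sequence with bounded signal.*
2. *Let $1<c_0<\infty$, and suppose that $\hat\Theta$ attains the bound in loss at every sequence with bounded signal. For any positive nondecreasing $w_i\to\infty$, there is a nested sequence with $\operatorname{tr}\Phi_i\le w_i$ for all $i$ at which $\mathcal L(\hat\Theta)/p\to\infty$ in probability along a subsequence of sample sizes.*
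3. *Let $c_0=0$ and $p\to\infty$. Take any estimator, any nested sequence with $k_*\ge1$, and any $\gamma>0$. The $\eta_i$ can be replaced by $\eta_i^\sharp$, with the same true model and $\sum_i\|\eta_i^\sharp-\eta_i\|^2\le\gamma$, so that along a subsequence $P\{\mathcal L(\hat\Theta)/p<k_*-\varepsilon\}\to0$ for every $\varepsilon>0$.*

*Consequently, under (3), an estimator that attains the bound in loss at every nested sequence exists if and only if $0<c_0\le1$.*

Least squares in the true model has loss per response tending to $k_*$. So when $c_0=0$ and $p\to\infty$, part 3 says that no estimator beats an efficient criterion to first order throughout an $\ell^2$-neighbourhood of a signal.

### 3.4. Comparison with the Efficient $GC_p$ Criterion

For $c_0>0$ the possible improvement is as follows (see Appendix A.7).

**Corollary 1.** *Assume A1, A2, $0<c_0<\infty$ and $k_*\ge1$. Then $\psi(1+c_0)\le\psi(c_0)\le\psi_{\rm sel}$, and*

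$$\frac{\psi_{\rm sel}}{\psi(1+c_0)}\le k+1+\frac1{c_0},\qquad \frac{\psi(c_0)}{\psi(1+c_0)}\le1+\frac1{c_0}.$$

*Suppose that $R_0=I_k$ and $\Phi_p\to\delta\mathbf 1_k\mathbf 1_k'$. Then the first ratio equals its upper bound when $\delta=c_0$, and the second tends to its upper bound as $\delta\downarrow0$.*

*In general, $\psi(1+c_0)<\psi(c_0)$ whenever some diagonal entry of $\Phi_p$ has a finite positive limit.*

The last condition is the case $\xi_*\ne\emptyset$ of Yanagihara (2020). In that case, for $0<c_0\le1$, the estimators of Theorem 3 improve on both benchmarks of Lemma 1 by an amount of order $p$.

## 4. Numerical Illustration

Take $R_0=I_k$, the uniform correlation structure $\Sigma_p=I_p+\mathbf 1_p\mathbf 1_p'$, and $\Theta_p=\sqrt\delta\,\mathbf 1_k\mathbf 1_p'$. Then $\Phi_p=\{\delta p/(p+1)\}\mathbf 1_k\mathbf 1_k'$, so

$$\psi_{\rm sel}=k\min(\delta/c_0,1),\qquad \psi(t)=\frac{k\delta}{t+k\delta}.$$

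Table 1 evaluates these formulas. Its entries are limits, not simulation results. The gain over matrix shrinkage is largest for weak signals and small $c_0$, and it fades as the signal grows.

**Table 1. Limiting loss per response**

| $k$ | $c_0$ | $\delta$ | Best model | Best $A\hat\Theta_\omega$ | $\hat M_{\hat J}$ |
|---|---|---|---|---|---|
| 1 | 0.1 | 0.1 | 1 | 0.500 | 0.083 |
| 1 | 0.1 | 1 | 1 | 0.909 | 0.476 |
| 1 | 0.5 | 0.5 | 1 | 0.500 | 0.250 |
| 5 | 0.1 | 0.1 | 5 | 0.833 | 0.313 |
| 5 | 0.5 | 0.5 | 5 | 0.833 | 0.625 |
| 5 | 0.5 | 5 | 5 | 0.980 | 0.943 |

## Appendix

## A. Proofs of Lemmas and Theorems

### A.1. Preliminaries

Lemma 1 of Laurent and Massart (2000) gives

$$P(\chi_r^2\le r-2\sqrt{rx})\le e^{-x},\qquad P(\chi_r^2\ge r+2\sqrt{rx}+2x)\le e^{-x}.\tag{A.1}$$

We also use two facts about $S\sim W_r(m,I_r)$ with $m\ge r$ (Muirhead, 1982, Theorems 3.2.10 and 3.2.11).

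- **(W1)** If $S_{11}$ is the leading $q\times q$ block, then $S_{22}-S_{21}S_{11}^{-1}S_{12}\sim W_{r-q}(m-q,I)$, independently of $(S_{11},S_{12})$.
- **(W2)** If $D$ is a fixed $k\times r$ matrix of rank $k$, then $(DD')^{1/2}(DS^{-1}D')^{-1}(DD')^{1/2}\sim W_k(m-r+k,I)$.

A *standard normal matrix* has independent $N(0,1)$ entries. When $\Sigma_p=I_p$, we have $Z=M+\mathcal E$ and $W=\mathcal E_0'\mathcal E_0$, where $\mathcal E$ and $\mathcal E_0$ are independent standard normal matrices with $k$ and $n-k$ rows.

**Lemma A.1.** *Fix $m$ and $\varepsilon>0$. Let $H$ be a nonrandom $k\times r$ matrix with $HH'=I_k$, and let $G$ be an $m\times r$ standard normal matrix. If $\Xi$ has row blocks $H$ and $G/\sqrt r$, then*

$$P(\|\Xi\Xi'-I\|>\varepsilon)\le C_1e^{-\kappa r},$$

*where $C_1,\kappa>0$ depend only on $(k,m,\varepsilon)$.*

*Proof.* The entries of $HG'/\sqrt r$ are $N(0,1/r)$. By polarization, each entry of $GG'/r$ is a linear combination of at most two $\chi^2_r/r$ variables. Apply (A.1) and a union bound. ∎

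If $\|\Xi\Xi'-I\|\le\varepsilon$, then for every matrix $K$, random or not,

$$(1-\varepsilon)KK'\preceq K\Xi\Xi'K'\preceq(1+\varepsilon)KK'.\tag{A.2}$$

**Lemma A.2.** *Assume A1 and A2. Let $q\to\infty$ with $q\le p$, let $\tau_n\ge0$ be bounded, and put $\Psi_n=\Phi_p+\tau_n(\Phi_p-\Phi_q)$. Then $\lambda_l(R_n^{1/2}\Psi_nR_n^{1/2})\to d_l$ for each $l$.*

*Proof.* For each fixed $s$ we eventually have $\Psi_n\succeq\Phi_s$, so the lower limit is at least $d_l$. Suppose that $d_l<\infty$. The Courant–Fischer formula reads

$$\lambda_l(R^{1/2}\Psi R^{1/2})=\min_{\dim\mathcal U=l}\ \max_{0\ne u\in\mathcal U}\frac{u'\Psi u}{u'R^{-1}u}.\tag{A.3}$$

Hence, for each $s$, the set of $l$-dimensional subspaces on which $u'\Phi_su\le d_l\,u'R_0^{-1}u$ is nonempty. These sets are compact and decrease with $s$, so they have a common member $\mathcal U$.

On $\mathcal U$ the quadratic forms $\Phi_s$ increase to a finite limit, which is at most $d_lR_0^{-1}$. The restriction of $\Psi_n$ to $\mathcal U$ has the same limit. By (A.3), the upper limit of the eigenvalue is at most $d_l$. ∎

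### A.2. Proof of Lemma 1

The matrix $X'(I_n-P_j)X/n$ vanishes outside the block indexed by $\omega\setminus j$, and on that block it has a positive definite limit. The same block of $\Phi_p$ is nondecreasing, so either it converges or its trace tends to infinity. Thus $\delta_{j,0}$ exists. The first limit follows because $\mathcal L(j)-n\delta_j\sim\chi^2_{pk_j}$.

For the second limit, multiply $Y$ on the right by $B_p$, so that $\Sigma_p=I_p$. Write $M=\Lambda^{1/2}H$ with $HH'=I_k$, and let $\Xi$ have row blocks $H$ and $\mathcal E/\sqrt p$. Then $Z=(\Lambda^{1/2},\sqrt pI_k)\Xi$.

Put $\Omega=pI_k+\Lambda$. On the event $\|\Xi\Xi'-I\|\le\varepsilon$,

$$(1-\varepsilon)\Omega\preceq ZZ'\preceq(1+\varepsilon)\Omega,\qquad \|\Omega^{-1/2}(Z\mathcal E'-pI_k)\|\le\varepsilon\sqrt p.$$

Since $AZ-M=\mathcal E-(I_k-A)Z$, on this event

$$\min_A\|AZ-M\|_F^2=\|\mathcal E\|_F^2-\|(ZZ')^{-1/2}Z\mathcal E'\|_F^2=p\{k-p\operatorname{tr}\Omega^{-1}+O(\varepsilon)\}.$$

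The event has probability tending to one. Finally, $\Lambda=nR_n^{1/2}\Phi_pR_n^{1/2}$, so Lemma A.2 gives $k-p\operatorname{tr}\Omega^{-1}\to\psi(c_0)$. ∎

### A.3. Proof of Theorem 1

Let $\hat\theta_i$ be the $i$th column of $\hat\Theta$. Since $\Sigma_p^{-1}=B_pB_p'$,

$$\mathcal L(\hat\Theta)=\sum_{i\le p}\ell_i,\qquad \ell_i=\Big\|(X'X)^{1/2}\Big(\hat\theta_i/\sigma_i-\sum_{l<i}\beta_{il}\hat\theta_l-\eta_i\Big)\Big\|^2.\tag{A.4}$$

The next lemma says that a large estimate in the first $q$ columns incurs loss in the later columns.

**Lemma A.3.** *Let the parameters be random and independent of the errors, and let $\mathcal I\subseteq\{q+1,\dots,p\}$. Suppose that the vectors $\beta_i=(\beta_{i1},\dots,\beta_{iq})'$, $i\in\mathcal I$, are normal with precision matrices $\Pi_i$, and are independent of one another and of all other parameters. Let $S$ be a positive definite $q\times q$ function of $Y$, and let $0<\varepsilon<1$. Then the probability that both*

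$$Y_{(q)}'Y_{(q)}+\Pi_i\preceq S\ \ (i\in\mathcal I)\qquad\text{and}\qquad\sum_{i\in\mathcal I}\ell_i<(1-\varepsilon)|\mathcal I|\operatorname{tr}(\hat M_{(q)}S^{-1}\hat M_{(q)}')$$

*hold is at most $k\exp(-\varepsilon^2|\mathcal I|/4)$.*

*Proof.* Condition on $Y$, on the other parameters, and on any randomization. By (4), the likelihood is a product over the responses, and $\beta_i$ appears only in the $i$th factor. The $\beta_i$ are therefore conditionally independent and normal, with covariance matrices $(Y_{(q)}'Y_{(q)}+\Pi_i)^{-1}$. On the first event these matrices are $\succeq S^{-1}$.

By (A.4), $\ell_i=\|v_i-\hat M_{(q)}\beta_i\|^2$, where $v_i$ is conditionally constant. Let $u_1,\dots,u_k$ be orthonormal eigenvectors of $\hat M_{(q)}S^{-1}\hat M_{(q)}'$, with eigenvalues $\mu_1,\dots,\mu_k$. For each $l$, the variables $u_l'(v_i-\hat M_{(q)}\beta_i)$, $i\in\mathcal I$, are independent and normal with variances at least $\mu_l$. Whatever their means, their sum of squares is stochastically at least $\mu_l\chi^2_{|\mathcal I|}$. Apply (A.1) and a union bound over $l$. ∎

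Fix $q$ and $\varepsilon\in(0,1/4)$. Condition on the $g_{il}$ with $i\le q$, which fixes $B_q$. Put

$$K=R_n^{1/2}(\eta_1,\dots,\eta_q),\qquad Q=I_q+K'K,\qquad U=\hat M_{(q)}B_q/\sqrt n.$$

Then $\sum_{i\le q}\ell_i=n\|U-K\|_F^2$.

We have $(Y_{(q)}B_q)'=\sqrt n\,(K',I_q)\Xi$, where $\Xi$ has row blocks $(X'X)^{-1/2}X'$ and $(e_1,\dots,e_q)'/\sqrt n$. By Lemma A.1, outside an event of probability $O(e^{-\kappa n})$,

$$B_q'Y_{(q)}'Y_{(q)}B_q\preceq(1+\varepsilon)nQ.$$

By (7) and $p=O(n)$, there is $i_0\ge q$, depending on $B_q$ but not on $n$, such that $\Pi_i=\operatorname{diag}(s_{i1}^{-2},\dots,s_{iq}^{-2})$ is finite and $B_q'\Pi_iB_q\preceq\varepsilon nI_q$ for $i_0<i\le p$.

Apply Lemma A.3 with $\mathcal I=\{i_0+1,\dots,p\}$ and $S=(1+2\varepsilon)n(B_q')^{-1}QB_q^{-1}$. For large $n$, outside an event of probability $O(e^{-\kappa n}+e^{-\varepsilon^2p/4})$,

$$\mathcal L(\hat\Theta)\ge(1-4\varepsilon)\{n\|U-K\|_F^2+p\operatorname{tr}(UQ^{-1}U')\}.$$

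The expression in braces is minimized at $U=K\{I_q+(p/n)Q^{-1}\}^{-1}$. Its minimum is

$$p\operatorname{tr}\big[K\{Q+(p/n)I_q\}^{-1}K'\big]=p\sum_{l=1}^k\frac{\lambda_l(KK')}{1+p/n+\lambda_l(KK')}.$$

Since $KK'=R_n^{1/2}\Phi_qR_n^{1/2}$, the last sum tends to $\psi(1+c_0)$ when first $n\to\infty$ and then $q\to\infty$.

The exceptional probabilities are averages over the remaining $g_{il}$, and they are summable in $n$ because $p/\log n\to\infty$. By Fubini's theorem, the exceptional probabilities given the entire array $(g_{il})$ are summable for almost every array. Taking all $q$ and a sequence $\varepsilon\downarrow0$ proves the theorem. ∎

### A.4. Proof of Theorem 2

*Step 1: reduction.* Fix $J\in\mathcal F$, and permute the responses so that $J=\{1,\dots,q\}$. For an invertible upper triangular $B$, the map $Y\mapsto YB$ fixes $F$ and $F_J$ and sends $(Z,T_J)$ to $(ZB,T_JB)$. We may therefore take $\Sigma_p=I_p$.

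Use subscripts 1 and 2 for the first $q$ and the last $p-q$ columns, and put $\Lambda_i=M_iM_i'$. Then

$$\Omega:=\Omega_J=pI_k+\Lambda_2+b\Lambda_1,\qquad T_J=(Z_1,T_2),\qquad T_2=Z_1W_{11}^{-1}W_{12}.$$

Given $Z$ and the first $q$ columns of $\mathcal E_0$, the columns of $T_2$ are independent $N_k(0,F_J)$ vectors. Hence $G=F_J^{-1/2}T_2$ is a standard normal matrix independent of $Z$. With $D=Z_2-T_2$, block inversion gives

$$F-F_J=D(W_{22}-W_{21}W_{11}^{-1}W_{12})^{-1}D'.$$

Write $M_2=\Lambda_2^{1/2}H$ with $HH'=I_k$, and let $\Xi$ have row blocks $H$, $\mathcal E_2/\sqrt p$ and $G/\sqrt p$. For a small fixed $\varepsilon>0$, consider the events

- (i) $\|\Xi\Xi'-I_{3k}\|\le\varepsilon$;
- (ii) $\|\mathcal E_1\|_F^2\le\varepsilon^2p$;
- (iii) $(1-\varepsilon)Z_1Z_1'\preceq nF_J\preceq(1+\varepsilon)Z_1Z_1'$;
- (iv) $(1-\varepsilon)DD'\preceq(n-p)(F-F_J)\preceq(1+\varepsilon)DD'$.

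By (W1) and (W2), events (iii) and (iv) concern standard $k\times k$ Wishart matrices with $n-q$ and $n-p$ degrees of freedom. Since $q=o(p)$, Lemma A.1 and (A.1) show that, for large $n$, all four events hold with probability at least $1-C_1e^{-\kappa\nu}$. The constants depend only on $(k,\varepsilon)$.

*Step 2: the loss on these events.* Let $C$ denote constants depending only on $k$. For symmetric matrices, write $A_1\approx A_2$ if $-C\varepsilon\Omega\preceq A_1-A_2\preceq C\varepsilon\Omega$. By (ii),

$$\pm(M_1\mathcal E_1'+\mathcal E_1M_1')\preceq\varepsilon\Lambda_1+\varepsilon^{-1}\mathcal E_1\mathcal E_1'\preceq\varepsilon(\Lambda_1+pI_k).$$

Together with (iii) and the identity $ap=bn$, this gives

$$bZ_1Z_1'\approx b\Lambda_1,\qquad apF_J\approx b\Lambda_1.\tag{A.5}$$

Next, $D=(\Lambda_2^{1/2},\sqrt pI_k,-\sqrt pF_J^{1/2})\Xi$. As $a>1/2$, (A.2) and (A.5) give $DD'\approx\Lambda_2+pI_k+pF_J$. By (iv) and $a+b=1$,

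$$\hat\Omega_J\approx\Lambda_2+pI_k+apF_J\approx\Omega.\tag{A.6}$$

In particular, (8) holds when $\varepsilon$ is small.

Put $V=Z-aT_J$. Then $V=(bZ_1,\,K\Xi)$, where $K=(\Lambda_2^{1/2},\sqrt pI_k,-a\sqrt pF_J^{1/2})$. Hence

$$VV'\approx b^2\Lambda_1+\Lambda_2+pI_k+ab\Lambda_1=\Omega.\tag{A.7}$$

Moreover,

$$V\mathcal E'-pI_k=bZ_1\mathcal E_1'+\sqrt p\,K(\Xi\Xi'-I_{3k})(0,I_k,0)'.$$

Both $\|\Omega^{-1/2}bZ_1\|$ and $\|\Omega^{-1/2}K\|$ are at most $C$, so

$$\|\Omega^{-1/2}(V\mathcal E'-pI_k)\|\le C\varepsilon\sqrt p.\tag{A.8}$$

Now expand the loss:

$$\mathcal L(\hat M_J)=\|\mathcal E\|_F^2-2p\operatorname{tr}(\hat\Omega_J^{-1}V\mathcal E')+p^2\operatorname{tr}(\hat\Omega_J^{-1}VV'\hat\Omega_J^{-1}).$$

The relations $\hat\Omega_J\approx\Omega\succeq pI_k$ imply $\|\hat\Omega_J^{-1}\Omega^{1/2}\|\le C/\sqrt p$. By (i), (ii), (A.7) and (A.8), the three terms equal $kp$, $-2p^2\operatorname{tr}\Omega^{-1}$ and $p^2\operatorname{tr}\Omega^{-1}$, each up to an error of at most $C\varepsilon p$. Therefore

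$$|\mathcal L(\hat M_J)/p-\rho_J|\le C\varepsilon,\qquad|\hat\rho_J-\rho_J|\le C\varepsilon.\tag{A.9}$$

By a union bound, (A.9) holds for all $J\in\mathcal F$ outside an event of probability at most $C_1|\mathcal F|e^{-\kappa\nu}$. When it does, $|\mathcal L(\hat M_{\hat J})/p-\min_J\rho_J|\le3C\varepsilon$.

*Step 3: the exceptional event.* For any $J$ we have $T_JW^{-1}Z'=T_JW^{-1}T_J'=F_J$, so $VW^{-1}V'=F-F_J+b^2F_J$. If (8) holds, then $pF_J\preceq4\hat\Omega_J$. Using $b\le1/2$ and $nb\le p$, we get

$$(n-p)VW^{-1}V'=\hat\Omega_J+bpF_J+(n-p)b^2F_J\preceq5\hat\Omega_J.$$

Condition (8) also gives $\hat\Omega_J^{-1}\preceq(4/p)I_k$. Thus the correction $U=Z-\hat M_J$ satisfies

$$UW^{-1}U'\preceq\frac{20p}{n-p}I_k.\tag{A.10}$$

This is also true when (8) fails, since then $U=0$. Consequently, for general $\Sigma_p$,

$$\frac1p\mathcal L(\hat M_{\hat J})\le\frac2p\mathcal L(Z)+\frac{40k}{n-p}\operatorname{tr}(W\Sigma_p^{-1}).$$

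Here $\mathcal L(Z)\sim\chi^2_{kp}$ and $\operatorname{tr}(W\Sigma_p^{-1})\sim\chi^2_{(n-k)p}$. The right side therefore has $L^2$ norm $O\{np/(n-p)\}$, which is $O(\nu^3)$ because $n-p\ge\sqrt n$.

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $O(\nu^3)(|\mathcal F|e^{-\kappa\nu})^{1/2}=o(1)$ to the expectation, uniformly in the parameters. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.5. Proof of Theorem 3

*Part 1.* The quantity $\rho_J$ is the sum of $x/(1+x)$ over the eigenvalues $x$ of $(\Lambda-a\Lambda_J)/p$. For every $J$ we have $\Lambda_J\preceq\Lambda$, and so

$$(\Lambda-a\Lambda_J)/p\succeq b\Lambda/p=aR_n^{1/2}\Phi_pR_n^{1/2}.$$

For $J=\{1,\dots,q\}$,

$$(\Lambda-a\Lambda_J)/p=aR_n^{1/2}\{\Phi_p+(n/p)(\Phi_p-\Phi_q)\}R_n^{1/2}.$$

Since $a\to1/(1+c_0)$, Lemma A.2 gives, for every $c_0\in(0,\infty)$,

$$\rho_{\{1,\dots,q\}}\to\psi(1+c_0),\qquad\min_{J\in\mathcal F}\rho_J\to\psi(1+c_0).\tag{A.11}$$

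If $c_0<1$, then $\log|\mathcal F|\le q\log(ep/q)=o(\nu)$, and Theorem 2 proves part 1. The same argument applies when $c_0=1$, provided that $n-p\ge\sqrt n$ and $\mathcal F$ consists of $\{1,\dots,q\}$ alone.

*Part 2.* We have $h=o(n)$, $t\to\infty$ and $2^th\le\sqrt{nh}=o(n)$. Thus $m_s<p$, $n-m_s\ge\sqrt n$, and $m_s/n\to1$ uniformly in $s$. By triangular equivariance we may take $\Sigma_p=I_p$. Decompose

$$Z-U_sW_{J_sJ_s}^{-1}W_{J_s\cdot}-M=A_s+D_s,$$

where $A_s$ vanishes outside the first $m_s$ columns and $D_s$ vanishes on them.

The quantity $\|A_s\|_F^2$ is the loss in the problem with $m_s$ responses. Apply the last sentence of part 1 along the sequence of indices $s$ that maximize the expectation below. This gives

$$\max_{s\le t}E\big|\|A_s\|_F^2/p-\psi(2)\big|\to0.\tag{A.12}$$

Given the first $m_s$ responses, each of the last $p-m_s$ columns of $D_s$ is centred normal. By (A.10), its covariance matrix satisfies

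$$I_k+U_sW_{J_sJ_s}^{-1}U_s'\preceq\frac{21n}{2^sh}I_k.$$

Put $m_0=p$, and let $D_s^{(u)}$ be the block of columns $m_u<i\le m_{u-1}$ of $D_s$, for $1\le u\le t$. This block has at most $2^{u+1}h$ columns and is zero if $s<u$. For $s\ge u$,

$$E\|D_s^{(u)}\|_F^2\le42kn\,2^{u-s}.$$

Minkowski's inequality gives $E\|\sum_sD_s^{(u)}\|_F^2\le Cn$ for each $u$. Summing over the $t$ blocks,

$$E\Big\|\frac1t\sum_sD_s\Big\|_F^2\le\frac{Cn}t=o(p).\tag{A.13}$$

Finally, convexity gives, for any $\varepsilon>0$,

$$\mathcal L(\bar M)\le\frac{1+\varepsilon}t\sum_s\|A_s\|_F^2+\Big(1+\frac1\varepsilon\Big)\Big\|\frac1t\sum_sD_s\Big\|_F^2.$$

Part 2 follows from (A.12) and (A.13). ∎

### A.6. Proof of Theorem 4

*Part 1.* This estimator is (9) with $p(I_k+aF_J)$ in place of $\hat\Omega_J$, and it inverts $W_{JJ}$ but not $W$. Events (i)–(iii) of Appendix A.4 have probability tending to one for every $c_0\in(0,\infty)$. They imply (A.5), (A.7) and (A.8).

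For a bounded signal, $\Lambda_2=nR_n^{1/2}(\Phi_p-\Phi_q)R_n^{1/2}=o(p)$. Hence $p(I_k+aF_J)\approx\Omega$ for large $n$, by (A.5). The expansion leading to the first inequality of (A.9) uses only these facts. Now apply (A.11).

*Part 2.* Take $\sigma_i=1$ for all $i$. We construct the other parameters in stages. Suppose that those with $i\le i_1$ have been fixed. Initially $i_1=k$ and they are all zero.

**Claim.** *For each $x\ge2$ there is a constant $C_x$ with the following property. For every sufficiently large $n$, the parameters with $i_1<i\le p$ can be chosen so that $\eta_i=0$ for $i_1<i<p$, $\|\eta_p\|\le C_x$, and $P\{\mathcal L(\hat\Theta)\le xp\}\le1/x$.*

The law of the loss at sample size $n$ depends only on the parameters with $i\le p$. We can therefore apply the claim successively for $x=2,3,\dots$. At each stage we take $n$ larger than before and so large that $\operatorname{tr}\Phi_{i_1}+C_x^2\le w_p$, and then replace $i_1$ by $p$. This proves part 2, and it remains to prove the claim.

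*Step 1: a diffuse prior.* For $i>i_1$, put $\eta_i=0$ and draw the $\beta_{il}$ independently from $N(0,s_i^2)$. At sample size $n$, the square matrix $Y_{(n)}$ is almost surely invertible, and its law involves only the $s_i$ with $i\le n$. So we can choose $1\le s_{i_1+1}\le s_{i_1+2}\le\cdots$ recursively such that

$$P(\|Y_{(n)}^{-1}\|>s_{n+1}/n)\le1/n\qquad(n>i_1).\tag{A.14}$$

Probabilities now include the draw from this prior. Every draw has bounded signal and the same value $\psi_0=\psi(1+c_0)<k$. By the hypothesis and dominated convergence,

$$\mathcal L(\hat\Theta)\le p\{\psi_0+o_P(1)\}.\tag{A.15}$$

*Step 2: the estimator must shrink.* Under the prior, the last $p-n$ responses are generated from $Y_{(n)}$ and from random variables independent of $Y_{(n)}$ and its parameters. Hence $\hat\Theta_{(n)}$ is a randomized estimator in the problem with $n$ responses. Theorem 1 with limiting ratio 1, integrated over the prior, gives

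$$\sum_{i\le n}\ell_i\ge n\{\psi(2)-o_P(1)\}\ge n\{\psi_0-o_P(1)\}.$$

Put $\Gamma=\hat M_{(n)}Y_{(n)}^{-1}$. By (A.14) and Lemma A.3, with $q=n$ and $S=(1+n^{-2})Y_{(n)}'Y_{(n)}$,

$$\sum_{n<i\le p}\ell_i\ge\{1-o_P(1)\}(p-n)\|\Gamma\|_F^2.$$

Since $c_0>1$, these two bounds and (A.15) imply $\|\Gamma\|_F^2\le\psi_0+o_P(1)$.

Define $A=\Gamma X(X'X)^{-1/2}-I_k$. The columns of $X(X'X)^{-1/2}$ are orthonormal, so $\|A\|_F\ge\sqrt k-\|\Gamma\|_F$. Thus, with probability tending to one,

$$\|A\|\ge\tfrac12\big(1-\sqrt{\psi_0/k}\big)>0\qquad\text{and}\qquad\mathcal L(\hat\Theta)\le kp.\tag{A.16}$$

*Step 3: hiding a signal.* Let $\zeta$ be uniform on the unit sphere of $\mathbb R^k$ and independent of everything else, and let $\tau>0$ be a constant. Write $\beta_p=(\beta_{p1},\dots,\beta_{pn})'$ and define

$$\eta_p^\sharp=\tau R_n^{-1/2}\zeta,\qquad\beta_p^\sharp=\beta_p-Y_{(n)}^{-1}X\eta_p^\sharp.$$

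Substituting these values in (4), with the same errors, leaves $Y$ unchanged. It changes the vector in the $p$th term of (A.4) by

$$\{\Gamma X-(X'X)^{1/2}\}\eta_p^\sharp=\tau\sqrt n\,A\zeta.$$

The loss $\mathcal L^\sharp$ at the new parameters therefore satisfies

$$\sqrt{\mathcal L^\sharp}\ge\tau\sqrt n\,\|A\zeta\|-\sqrt{\mathcal L(\hat\Theta)}.$$

For $A\ne0$ we have $P(\|A\zeta\|\le u\|A\|\mid A)\le P(|\zeta_1|\le u)$, which tends to zero as $u\downarrow0$. By (A.16), we can choose $\tau$, independent of $n$, such that

$$\limsup_nP(\mathcal L^\sharp\le xp)\le\frac1{2x}.\tag{A.17}$$

It remains to remove the dependence of $\beta_p^\sharp$ on the data. Given $\zeta$, all errors and all other parameters, $\beta_p^\sharp$ is normal with mean $-Y_{(n)}^{-1}X\eta_p^\sharp$ and covariance matrix $s_p^2I_n$. Its total variation distance from $N_n(0,s_p^2I_n)$ is at most $\|Y_{(n)}^{-1}X\eta_p^\sharp\|/s_p$. Outside the event in (A.14), this is $O(n^{-1/2})$.

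Thus the joint law of the new parameters and the errors is within $o(1)$ in total variation of a law under which they are independent. Under that law the $\beta_{il}$ follow the prior and $\eta_p=\tau R_n^{-1/2}\zeta$. By (A.17), for large $n$ the average of $P\{\mathcal L(\hat\Theta)\le xp\}$ over these parameters is below $1/x$. Some realization therefore satisfies the claim, with $C_x=\tau\sup_n\|R_n^{-1/2}\|$.

*Part 3.* Put $r_0=0$. Choose $n_1<n_2<\cdots$ such that $r_t=p_{n_t}$ satisfies

$$r_t\ge2^t(1+r_{t-1}),\qquad r_t/n_t\le\gamma4^{-t}/(2k).$$

For $r_{t-1}<i\le r_t$, obtain $\eta_i^\sharp$ by adding independent $N(0,2^t/n_t)$ variables to the entries of $\eta_i$ in $j_*$. Almost surely the true model remains $j_*$. Also $E\sum_i\|\eta_i^\sharp-\eta_i\|^2\le\gamma/2$, so this sum is at most $\gamma$ with probability at least $1/2$.

Let $n=n_t$, and let $X_*$ consist of the columns of $X$ in $j_*$. Given $Y$, the perturbed subvectors with $r_{t-1}<i\le r_t$ are independent and normal, with covariance matrix $(X_*'X_*+2^{-t}nI)^{-1}$. By A2, the conditional covariance matrix of $(X'X)^{1/2}\eta_i^\sharp$ has $k_*$ eigenvalues tending to 1.

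By (A.4), the loss is therefore stochastically at least $\{1-o(1)\}\chi^2_{k_*(r_t-r_{t-1})}$. By (A.1), the probabilities $P\{\mathcal L(\hat\Theta)<(k_*-\varepsilon)r_t\}$ are summable in $t$ for each $\varepsilon>0$. Fubini's theorem now gives a realization with all the required properties.

*The final assertion.* If the original signal in part 3 is bounded, so is the new one. At most $k_*$ of its $d_l$ are nonzero and all are finite, so $\psi(1)<k_*$. Hence no estimator attains the bound at every sequence when $c_0=0$. Part 2 excludes $c_0>1$, and Theorem 3 covers $0<c_0\le1$. ∎

### A.7. Proof of Corollary 1

The function $\psi$ is nonincreasing. Every subset estimator has the form $A\hat\Theta_\omega$, so Lemma 1 gives $\psi(c_0)\le\psi_{\rm sel}$.

Put $d=\sum_ld_l=\delta_{\emptyset,0}>0$. The empty and full models give $\psi_{\rm sel}\le\min(d/c_0,k)$, while $\psi(1+c_0)\ge d/(1+c_0+d)$. The quotient of these two bounds increases for $d\le kc_0$ and decreases afterwards. Its maximum is $k+1+1/c_0$. The second ratio is bounded term by term, since $(1+c_0+d_l)/(c_0+d_l)\le1+1/c_0$.

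If $R_0=I_k$ and $\Phi_p\to\delta\mathbf 1_k\mathbf 1_k'$, then $\delta_{j,0}=\delta(k-k_j)$, and the only nonzero $d_l$ equals $k\delta$. Both sharpness statements follow by substitution.

Finally, suppose that a diagonal entry of $\Phi_p$ has a finite positive limit. The subspace $\mathcal D=\{u:\sup_su'\Phi_su<\infty\}$ then has dimension $m\ge1$, and (A.3) with $\mathcal U=\mathcal D$ gives $d_m<\infty$. If $d_m=0$, the proof of Lemma A.2 provides an $m$-dimensional subspace on which every $\Phi_s$ vanishes. That subspace must be $\mathcal D$, which contradicts the positive limit. Hence $0<d_m<\infty$, and $\psi$ is strictly decreasing. ∎
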